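# When Can Synthetic Data Repair the Lasso? Sharp Thresholds for Rotation-Equivariant Generators under Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Voting over lasso fits to synthetic data has been proposed as a way to select variables when the irrepresentable condition fails. We ask how much training data this requires of a generator that commutes with rotations of the features. The class contains the bootstrap, subsampling, Gaussian jittering, and fully connected diffusion models trained by stochastic gradient descent from a Gaussian initialization. Our lower bounds cover all such generators, under a Gaussian design made of a fixed correlated block and independent noise features. With $n=p^\theta$ observations and $\theta<1/2$, every fit that selects $p^{o(1)}$ variables is, on the block, asymptotically proportional to a population elastic-net solution or a limiting case of one. Further solutions become reachable, one Krylov direction at a time, as $\theta$ passes $1/2,2/3,3/4,\dots$. For every $k$ we give a design with condition number at most $361$ on which a vote over boundedly many fits of bounded size needs $n\asymp(p^k\log p)^{1/(k+1)}$ observations to recover the support. With $n$ labeled rows among $N\le cp$ rows and $\|\beta\|\le1$, the threshold is $n\|\beta\|^2(N/p)^k\asymp\log p$, which quantifies the value of pre-training. An explicit Gaussian generator attains these thresholds.

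## 1 Introduction

Generative models are increasingly used as resampling devices. Wang, Shen and Pan (2025) train a tabular diffusion model (Kotelnikov et al., 2023), run the lasso on many data sets drawn from it, and keep the variables that are selected often. Their largest empirical gains occur for correlated designs that violate the irrepresentable condition. Their consistency theorem, however, assumes that condition. It leaves open whether a trained generator can remove it, and at what cost.

Transfer learning raises the same question. In their experiments, a generator trained from scratch starts to deteriorate when the dimension reaches the sample size of $500$, and pre-training on $2000$ rows restores its performance. One would like to know how much pre-training is needed in general.

For the lasso on raw data, the irrepresentable condition is essentially necessary for sign recovery (Zhao and Yu, 2006; Wainwright, 2009). Several ways of perturbing the data have been studied as remedies, including the bootstrap (Bach, 2008), subsampling (Meinshausen and Bühlmann, 2010), preconditioning of the rows (Jia and Rohe, 2015), and jittering of the design (Nouraie, Zhu and Muller, 2026). Jittering replaces the condition by its elastic-net version (Jia and Yu, 2010). Each of these analyses concerns a particular perturbation. Kelner et al. (2021) prove lower bounds against changes of basis in the penalty, using ill-conditioned designs. None of this limits what a learned generator can do on a well-conditioned design.

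The perturbations just listed share a symmetry with fully connected networks: rotating the features rotates the output. Rotation-invariant learners are known to be poor at exploiting sparsity (Ng, 2004; Warmuth and Vishwanathan, 2005; Ghosh et al., 2026). Those lower bounds do not apply here, because the lasso that follows the generator does use the coordinates. Indeed, the combined procedure can succeed with $O(\log p)$ observations when the irrepresentable condition holds.

In this paper we bound what the combined procedure can achieve, uniformly over rotation-equivariant generators, synthetic sample sizes and smooth convex losses. The lower bounds assume a Gaussian design with a fixed correlated block and independent noise features. They are sharp up to constants when each fit selects a bounded number of variables, and sharp in the exponent when it selects $p^{o(1)}$. Theorem 1 gives a general obstruction. It implies that, well below $\sqrt p$ observations, training cannot produce anything beyond the elastic net. Theorem 2 gives a generator that overcomes the obstruction once enough rows are available, and Theorem 3 shows that the two meet at the sample sizes $(p^k\log p)^{1/(k+1)}$.

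The generator uses the polynomial estimators of Kong and Valiant (2018), who found exponents of the form $1-1/k$ for estimating explained variance. Our lower bound is of a different kind, since the data contain ample information about the support. It comes from the interaction of equivariance with convexity.

## 2 Methodology

### 2.1 Variable Selection

We observe $X\in\mathbb R^{N\times p}$ with rows $x_i$, and responses $y\in\mathbb R^n$ for the first $n\le N$ rows. They satisfy $y_i=x_i^\top\beta+\varepsilon_i$, with independent $N(0,1)$ errors that are independent of $X$. Let $S$ be the support of $\beta$ and $\beta_{\min}=\min_{j\in S}|\beta_j|$. We write $\|\cdot\|$ for the Euclidean and operator norms.

A *run* draws a random loss $L$, whose law depends on $(X,y)$, and computes
$$
\hat\beta\in\arg\min_{b\in\mathbb R^p}\ \{L(b)+\|b\|_1\}.
$$
The lasso on synthetic data is the case $L(b)=\|y_{\rm syn}-X_{\rm syn}b\|^2/(2\lambda n_{\rm syn})$. Logistic loss, Huber loss and an added ridge term are also allowed. The *size* of a run is $\|\hat\beta\|_0$. A *vote* over $B$ runs computes the selection frequencies $\hat\Pi_j$, possibly with nonnegative weights, and returns $\{j:\hat\Pi_j\ge\pi_{\rm thres}\}$.

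Our upper bounds use the following procedure.

> **Algorithm 1 (Voting with a Krylov generator).**
>
> **Input:** the data; a polynomial $\pi(z)=\sum_{i=0}^k\pi_iz^i$; $n_{\rm syn}$, $\lambda$ and $B$.
>
> 1. Let $v_0$ be the average of $x_iy_i$ over the first $\lfloor n/2\rfloor$ rows.
> 2. From the other rows take $k$ disjoint blocks of size $\lfloor N/(2k)\rfloor$, with second-moment matrices $\hat\Sigma_1,\dots,\hat\Sigma_k$. Set $v_i=\hat\Sigma_iv_{i-1}$ and $\tilde\beta=\sum_i\pi_iv_i$.
> 3. Generate $B$ data sets, each with $n_{\rm syn}$ rows $\tilde x\sim N(0,I_p)$ and responses $\tilde x^\top\tilde\beta$. Run the lasso on each.
>
> **Output:** the variables selected by a majority of the runs.

### 2.2 Knowledge Transfer

We count in $N$ every row from the population that the generator has seen, in pre-training or in fine-tuning. We count in $n$ every such row that has a response. Training from scratch is the case $N=n$, and pre-training on unlabeled rows is the case $N>n$. No restriction is placed on how the two stages are combined.

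### 2.3 Theoretical Guarantees

The lower bounds use two assumptions.

**Assumption 1 (Design).** The rows are independent $N(0,\Sigma\oplus I_{p-m})$, where $\Sigma$ is a positive definite $m\times m$ matrix. We call the first $m$ features the *core* and the others *noise features*. The vector $\beta$ is supported on the core and is also regarded as an element of $\mathbb R^m$. Finally, $\log p\le n\le N$.

**Assumption 2 (Equivariance).** The loss $L$ is nonnegative, convex and differentiable. For every orthogonal $O\in\mathbb R^{p\times p}$, the law of $L$ given $(XO,y)$ equals the law of $b\mapsto L(Ob)$ given $(X,y)$.

Assumption 2 holds if rotating the training features rotates the synthetic features, and $\lambda$ is fixed or rotation invariant. Resampling rows, adding isotropic Gaussian noise, multiplying $(X,y)$ on the left by a function of $XX^\top$, and Algorithm 1 all qualify.

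So does a diffusion model with isotropic noise whose denoiser reads the features through a dense layer $W_{\rm in}$ and outputs them through a dense layer $(W_{\rm out},b_{\rm out})$. Here these parameters are initialized with centered i.i.d. Gaussian entries and trained by stochastic gradient descent. To see this, rotate the rows and the injected noise by $O^\top$, and replace the parameters by $(W_{\rm in}O,O^\top W_{\rm out},O^\top b_{\rm out})$. This isometry preserves the initial law and the training loss, so it commutes with training and sampling. The argument is standard (Ng, 2004; Li, Zhang and Arora, 2021).

Let $w$ and $u$ be the core coordinates of $\hat\beta$ and of $-\nabla L(\hat\beta)$, so that $u\in\partial\|w\|_1$. For integers $k,q\ge1$, put
$$
\mathcal K_k=\operatorname{span}\{\Sigma\beta,\dots,\Sigma^k\beta\},\qquad t=\Big\lfloor\frac{p-m}{2q}\Big\rfloor .
$$
If $\hat\beta$ is not unique, an event involving it means that some minimizer has the stated property.

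**Theorem 1 (Obstruction for all equivariant generators).** *Fix $\Sigma$, $k\ge1$, a nonzero $d\in\mathbb R^m$ and $\eta>0$. There are $c,C>0$, depending only on these, with the following property. Suppose that Assumptions 1 and 2 hold, that $d\perp\mathcal K_k$, and that*
$$
N\le ct,\qquad n\|\beta\|^2(N/t)^k\le c\log t. \tag{1}
$$
*Then*
$$
\mathbb P\big(\|\hat\beta\|_0\le q,\ \ d^\top u\ge\eta,\ \ d^\top w>0,\ \ d^\top\Sigma w\ge0\big)\le Ct^{-c}.
$$

The constants do not depend on the generator, which may even be designed with knowledge of $\Sigma$ and $\beta$. The first consequence concerns the irrepresentable matrix $\Gamma=\Sigma_{S^cS}\Sigma_{SS}^{-1}$, where the complement is taken in the core.

**Corollary 1.** *Under Assumptions 1 and 2, suppose that*
$$
\min\big\{\|\Gamma z\|_\infty:\ z_j\operatorname{sign}(\beta_j)\ge1\text{ for all }j\in S\big\}>1 .
$$
*There are $c,C>0$, depending only on $\Sigma$ and $\operatorname{sign}(\beta)$, such that (1) with $k=1$ and $q=|S|$ implies $\mathbb P(\operatorname{sign}\hat\beta=\operatorname{sign}\beta)\le Ct^{-c}$.*

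If $\Gamma$ and $\beta$ have nonnegative entries, the hypothesis is exactly the strict failure of the irrepresentable condition. For fixed $\beta$ and $N=n=o(\sqrt{p\log p})$, no equivariant generator then makes a run sign consistent.

The next consequence describes what a generator can do. Let $\mathcal R_k$ be the set of unit vectors in $\mathbb R^m$ that minimize
$$
\tfrac12w^\top(\alpha\Sigma+\kappa I)w-v^\top w+\lambda\|w\|_1 \tag{2}
$$
for some $v\in\mathcal K_k$ and some $\alpha,\kappa,\lambda\ge0$ that are not all zero.

**Corollary 2 (Reachable solutions).** *Under Assumption 1, fix $(\Sigma,\beta)$ and let $N=n=\lceil p^\theta\rceil$ with $(k-1)/k<\theta<k/(k+1)$.*

*(a) If Assumption 2 holds and $q=p^{o(1)}$, then for every $\eta>0$,*
$$
\mathbb P\big(\|\hat\beta\|_0\le q,\ w\ne0,\ \operatorname{dist}(w/\|w\|,\mathcal R_k)\ge\eta\big)\to0 .
$$

*(b) For every $v\in\mathcal K_k$, $\alpha\ge0$ and $\kappa,\lambda>0$, there is an equivariant Gaussian generator whose lasso fit vanishes outside the core with probability tending to one, and for which $w$ converges in probability to the minimizer of (2).*

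For $k=1$, problem (2) is the population elastic net up to scale, with ridge regression, least squares and marginal screening as limiting cases. These solutions are already targeted by adding noise to the design, which needs no training. Each later threshold adds at most one direction to the linear term.

The positive result needs no block structure.

**Theorem 2 (Recovery without the irrepresentable condition).** *Let the rows be independent $N(0,\Sigma_p)$ with $\|\Sigma_p\|\le K$. Let $\pi$ have degree at most $k$ and satisfy $\|\pi(\Sigma_p)\Sigma_p\beta-\beta\|_\infty\le\beta_{\min}/8$. There is $C=C(K,k,\pi)$ such that, if*
$$
n\beta_{\min}^2\min\{1,N/p\}^k\ge C(1+\|\beta\|^2)\log p,
$$
*$n_{\rm syn}\ge Cp^2$ and $\lambda=\beta_{\min}/2$, then all $B$ runs of Algorithm 1 recover $\operatorname{sign}(\beta)$ with probability at least $1-C/p-2Be^{-p}$.*

A suitable $\pi$ exists whenever the spectrum of $\Sigma_p$ lies in a fixed positive interval and $\beta_{\min}/\|\beta\|$ is bounded below. One takes a Chebyshev approximation to $1/z$.

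## 3 Case Study

### 3.1 An Autoregressive Design

Fix $k\ge1$. Let $(G_0,\dots,G_k)$ be centered Gaussian with covariance $R_{ij}=0.9^{|i-j|}$, and let $G_-$ be an independent standard Gaussian. The core consists of the $k+2$ features
$$
X_0=G_0,\quad X_1=\frac{G_1+G_-}{\sqrt2},\quad X_2=\frac{G_1-G_-}{\sqrt2},\quad X_{j+1}=G_j\ \ (2\le j\le k).
$$
All features have unit variance, and the spectrum of the covariance lies in $[1/19,19]$. Let the regression function be $\sum_j\vartheta_jG_j$, where $\vartheta$ is a nonzero multiple of $R^{-(k-1)}e_k$.

The matrix $R^{-1}$ is tridiagonal with nonzero off-diagonal entries, so $\vartheta_0=0$ and $\vartheta_1\ne0$. Thus $X_1$ and $X_2$ are relevant and $X_0$ is not. For $k=1$ this is the three-variable example used by Meinshausen and Bühlmann (2010).

**Theorem 3 (Sharp thresholds for voting).** *For this design, under Assumption 1 and with $\|\beta\|\le1$, there are $c,C>0$ depending only on $k$ such that the following hold.*

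*(a) Under (1), every run satisfying Assumption 2 obeys*
$$
\mathbb P\big(\|\hat\beta\|_0\le q,\ \hat\beta_1\ne0,\ \hat\beta_0=0\big)\le Ct^{-c}.
$$
*Hence, given any $t^{c/2}$ or fewer such runs, with probability at least $1-Ct^{-c/2}$ no vote over those of size at most $q$ returns $S$. This holds however the weights and the threshold are chosen from the data.*

*(b) If $n\|\beta\|^2\min\{1,N/p\}^k\ge C\log p$, then Algorithm 1, suitably tuned and with $B\le p$, returns $S$ with probability at least $1-C/p$. On that event every run has size $|S|\le k+1$.*

For bounded $q\ge k+1$ and $N\le ct$, the two parts match up to constants, and the threshold is
$$
n\|\beta\|^2(N/p)^k\asymp\log p .
$$
With $\|\beta\|=1$, training from scratch therefore needs $n\asymp(p^k\log p)^{1/(k+1)}$ observations. If only $O(\log p)$ responses are available, the generator needs on the order of $p$ rows of pre-training. By comparison, thresholding the raw lasso succeeds on these designs once $n\|\beta\|^2\gtrsim\log p$ (see Meinshausen and Yu, 2009).

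Part (a) allows tuning by the extended BIC, or by an oracle, over a fixed grid of penalties and generator hyperparameters. Each grid point counts as a separate run. It also limits votes of any size: for $B$ identically distributed runs with equal weights,
$$
\mathbb E(\hat\Pi_1-\hat\Pi_0)_+\le Ct^{-c}+\mathbb P(\|\hat\beta\|_0>q).
$$

### 3.2 Worst-Case Sample Size

Consider all fixed pairs $(\Sigma,\beta)$ in Assumption 1 with $\beta\ne0$, $\beta_{\min}\ge r\|\beta\|$, and $\Sigma\oplus I$ of condition number at most $K$. Call $\theta$ *sufficient* if, when $N=n=\lceil p^\theta\rceil$, each such pair admits a vote over $p^{o(1)}$ equivariant runs of size $p^{o(1)}$ that returns $S$ with probability tending to one. Let $\theta^*(K,r)$ be the infimum of the sufficient exponents.

**Corollary 3.** *For $K\ge36$, as $r\to0$,*
$$
\frac1{1-\theta^*(K,r)}=\frac{\log(1/r)}{\log\frac{\sqrt K+1}{\sqrt K-1}}+O_K(1).
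$$

Within this class of procedures, every fixed problem can be solved with $p^\theta$ observations for some $\theta<1$. No single $\theta<1$ works for all well-conditioned problems.

## 4 Discussion

Synthetic data from an equivariant generator can remove the irrepresentable condition, but in the setting studied here it takes polynomially many real rows. The number is determined by how many of the vectors $\Sigma\beta,\Sigma^2\beta,\dots$ the generator must learn. Unlabeled rows can supply most of this cost.

The lower bounds have several limits.

- They use a fixed core and independent Gaussian noise features.
- They involve $p/q$ in place of $p$. We do not know whether this loss is real for runs of polynomial size.
- They do not exclude votes that detect frequency differences of order $t^{-c}$ by using many more runs.
- They do not cover steps that use the coordinates, such as Adam, coordinatewise quantile transforms, column standardization, random penalty weights, or a penalty grid computed from $\|X_{\rm syn}^\top y_{\rm syn}\|_\infty$. The default TabDDPM uses the first two, so our theorems do not apply to it as implemented.
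- They do not cover nonconvex penalties.

The generator of Algorithm 1 is also not meant to reproduce the feature distribution. Its role is to show that the thresholds are attained.

The results do indicate where a substantial gain must come from when $p$ is very large. Some step of the generator has to use the coordinate system, or the selector has to go beyond a convex loss with an $\ell_1$ penalty.

## Appendix A. Proof of Theorem 1

### Model and notation

Write $c_*$ for the constant in (1). It is chosen last. The other constants $c,C$ may change from line to line. They depend only on $(\Sigma,d,k,\eta)$, and not on $c_*$ once it is small. We may assume that $t$ is large. Note that $N\ge n\ge\log t$.

Call a minimizer *bad* if $d^\top u\ge\eta$, $d^\top w>0$ and $d^\top\Sigma w\ge0$. Events asserting the existence of a minimizer are projections of Borel sets, and so are measurable after completion.

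We use three standard facts.

- The singular values of an $n_1\times n_2$ standard Gaussian matrix, $n_1\ge n_2$, lie in $\sqrt{n_1}\pm(\sqrt{n_2}+s)$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001).
- If $W_0\sim{\rm Wishart}_N(t,I)$ and $V\in\mathbb R^{N\times m}$ has orthonormal columns, then $(V^\top W_0^{-1}V)^{-1}\sim{\rm Wishart}_m(t-N+m,I)$ (Muirhead, 1982, Theorem 3.2.11).
- A uniform unit vector $U$ in dimension $n_1$ satisfies $\mathbb P(g^\top U\ge s)\le\exp\{-n_1s^2/(2\|g\|^2)\}$ for $s>0$.

### Step 1: Removing the selected noise features

A uniformly random set $T$ of $t$ noise features misses any given $q$ features with probability at least $1-tq/(p-m)\ge1/2$. Permuting the noise features preserves the law of the data and the $\ell_1$ norm. By Assumption 2, for a fixed $T$, the probability in Theorem 1 is therefore at most twice the probability that some bad minimizer vanishes on $T$.

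Minimize out all coordinates outside the core and $T$, together with their share of the penalty. This leaves a nonnegative convex loss $\bar L$ on $\mathbb R^{m+t}$. At each point, $\bar L$ is touched from above by the differentiable function obtained by freezing the eliminated coordinates at their optimum. Hence $\bar L$ is differentiable, with the same gradient as that function.

The eliminated columns are independent of the retained columns and of $y$. So $\bar L$ satisfies Assumption 2 as a function of the retained data. From now on $X=(Z,X_T)$, with $Z\in\mathbb R^{N\times m}$ the core, and we bound the probability of a bad minimizer that vanishes on $T$.

### Step 2: The generator's frame

Let $J\in\mathbb R^{n\times N}$ select the labeled rows, so that $\varepsilon=y-JZ\beta$. Define
$$
W=XX^\top,\quad W_0=X_TX_T^\top,\quad \nu=t-N-1,\quad h=N/\nu,
$$
$$
E=\nu W^{-1}-I,\qquad H=Z^\top W_0^{-1}Z .
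$$
Since $W=W_0+ZZ^\top$,
$$
W_0^{-1}Z=W^{-1}Z(I+H),\qquad I-Z^\top W^{-1}Z=(I+H)^{-1}. \tag{3}
$$
With probability at least $1-C/t$,
$$
\|E\|\le C_0\sqrt{\tfrac Nt},\quad \|Z\|\le C_0\sqrt N,\quad \|\varepsilon\|\le C_0\sqrt n,\quad \|H-h\Sigma\|\le C_0\frac{\sqrt{N\log t}}t . \tag{4}
$$
The first three bounds follow from the singular-value bound. For the last, write $Z=G\Sigma^{1/2}$ with $G$ standard Gaussian. The Wishart fact gives
$$
H=\Sigma^{1/2}(G^\top G)^{1/2}M^{-1}(G^\top G)^{1/2}\Sigma^{1/2},\qquad M\sim{\rm Wishart}_m(\nu+m+1,I).
$$
With the stated probability, $\|G^\top G/N-I\|\le C\sqrt{\log t/N}$ and $\|M/\nu-I\|\le C\sqrt{\log t/t}$. This proves (4).

Let $O$ be the orthogonal matrix whose first $N$ rows are $W^{-1/2}X$ and whose other rows are a uniformly random orthonormal completion. Then $X=(W^{1/2},0)O$. By equivariance we may take $\bar L(b)=L^\circ(Ob)$, where $L^\circ$ is drawn from the data $((W^{1/2},0),y)$, conditionally independently of $(X,O)$ given $(W,y)$.

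Write $O=(\Omega,\Omega_T)$, and split $\Omega$ into its first $N$ rows $\Omega_\parallel=W^{-1/2}Z$ and its remaining rows $\Omega_\perp$. The *core problem* is
$$
\Phi(\Omega)=\min_{w\in\mathbb R^m}\{L^\circ(\Omega w)+\|w\|_1\}.
$$
At a minimizer put $g=-\nabla L^\circ(\Omega w)$ and $u=\Omega^\top g$. The vector $g$ does not depend on which minimizer is used. Indeed, $L^\circ$ is affine between the images of two minimizers, and a differentiable convex function has constant gradient on such a segment.

A minimizer that vanishes on $T$ solves the core problem and satisfies $\|\Omega_T^\top g\|_\infty\le1$. The law of $X$ is invariant under rotations of the columns in $T$. So, given $(L^\circ,\Omega)$, the vector $\Omega_T^\top g$ is uniform on a sphere in $\mathbb R^t$. Represent it as a rescaled standard Gaussian vector $G'$.

If the radius exceeds $2\sqrt{t/\log t}$, then $\|\Omega_T^\top g\|_\infty\le1$ forces $\|G'\|>2\sqrt t$ or $\|G'\|_\infty\le\sqrt{\log t}$. This has probability at most $2/t$. Since also $\|u\|\le\sqrt m$, we may assume, at a cost of $2/t$, that
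$$
\|g\|\le3\sqrt{t/\log t}. \tag{5}
$$

Let $\mathcal G$ be the event that (4) and (5) hold. It is determined by $(W,y,L^\circ,\Omega)$. It remains to bound the probability that $\mathcal G$ holds and the core problem has a bad minimizer.

Split $g=(g_\parallel,g_\perp)$ and put $a=W^{-1/2}g_\parallel$. Then
$$
u=Z^\top a+u_\perp,\qquad u_\perp=\Omega_\perp^\top g_\perp,\qquad \|a\|\le C/\sqrt{\log t}\ \text{ on }\mathcal G. \tag{6}
$$

### Step 3: Comparing two copies

For a unit vector $r\in\mathbb R^m$, let $\mathcal P_r$ be the event that the core problem has a minimizer with $r^\top w>0$. The next lemma is the key use of convexity.

**Lemma 1.** *Let $\mathcal F$ be a $\sigma$-field with respect to which $L^\circ$ and $\Omega(I-rr^\top)$ are measurable. Let $\Omega'$ be a conditionally independent copy of $\Omega$ given $\mathcal F$. If $\mathcal E\subseteq\mathcal P_r$ is determined by $(\mathcal F,\Omega)$, and $\mathcal E'$ is the same event for $\Omega'$, then*
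$$
\mathbb P(\mathcal E)^2\le2\,\mathbb P\big(\mathcal E\cap\mathcal E',\ g^\top(\Omega'-\Omega)r\ge0\big).
$$

*Proof.* By Jensen's inequality and symmetry,
$$
\mathbb P(\mathcal E)^2\le\mathbb P(\mathcal E\cap\mathcal E')\le2\,\mathbb P\big(\mathcal E\cap\mathcal E',\ \Phi(\Omega')\le\Phi(\Omega)\big).
$$
On $\mathcal E'$ choose a minimizer $w'$ for $\Omega'$ with $r^\top w'>0$. The subgradient inequalities for $L^\circ$ and for the $\ell_1$ norm give
$$
\Phi(\Omega')\ge\Phi(\Omega)-g^\top(\Omega'w'-\Omega w)+u^\top(w'-w)=\Phi(\Omega)-(r^\top w')\,g^\top(\Omega'-\Omega)r .
$$
Hence $\Phi(\Omega')\le\Phi(\Omega)$ implies $g^\top(\Omega'-\Omega)r\ge0$. ∎

### Step 4: Two one-sided bounds

By the Wishart density of $W_0=W-ZZ^\top$, the conditional density of $Z$ given $(W,y)$ is proportional to $e^{-V(Z)}$ on $\{ZZ^\top\prec W\}$, where
$$
V(Z)=\tfrac12\operatorname{tr}\{Z(\Sigma^{-1}-I)Z^\top\}+\tfrac12\|y-JZ\beta\|^2-\tfrac\nu2\log\det(I-Z^\top W^{-1}Z).
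$$
By (3),
$$
\nabla V(Z)=\Psi(Z)+(I+E)Z(H-h\Sigma), \tag{7}
$$
where
$$
\Psi(Z)=Z\Sigma^{-1}+EZ+h(I+E)Z\Sigma-J^\top(y-JZ\beta)\beta^\top .
$$
Given $(W,y)$, the map $\Psi$ is affine in $Z$.

**Lemma 2.** *Fix $\eta',f_0>0$ and a deterministic unit vector $r$. If $c_*$ is small enough, the following hold, with constants that may depend on $\eta'$ and $f_0$ but not on $r$.*

*(a) $\mathbb P\big(\mathcal G\cap\mathcal P_r,\ u_\perp^\top(I+h\Sigma)r\ge\eta'\big)\le Ct^{-c}$.*

*(b) If $|\beta^\top r|\le1$, and $F$ is a symmetric matrix determined by $W$ with spectrum in $[f_0,1]$, then*
$$
\mathbb P\big(\mathcal G\cap\mathcal P_r,\ a^\top F\Psi(Z)r\ge\eta'\big)\le Ct^{-c}.
$$

*Proof.* Work in an orthonormal basis of $\mathbb R^m$ whose last vector is $r$. Write $\Omega_\perp=UQ$, where $U$ has orthonormal columns $U_1,\dots,U_m$ and $Q$ is upper triangular with positive diagonal. By (3), $Q^\top Q=(I+H)^{-1}$. By the construction of $O$, the frame $U$ is uniform and independent of $(W,y,Z,L^\circ)$. In each part, $\mathcal E$ denotes the event to be bounded.

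*Part (a).* Take $\mathcal F=\sigma(W,y,Z,L^\circ,U_1,\dots,U_{m-1})$. Only $U_m$ is resampled, and
$$
g^\top(\Omega'-\Omega)r=Q_{mm}\,g_\perp^\top(U_m'-U_m).
$$
We have $\Omega_\perp(I+H)r=UQ^{-\top}r=U_m/Q_{mm}$. On $\mathcal G$, $Q_{mm}\ge1/2$, and $\|u_\perp\|\,\|H-h\Sigma\|\le3C_0\sqrt{N/t}\le\eta'/2$. So on $\mathcal E$,
$$
g_\perp^\top U_m=Q_{mm}\,u_\perp^\top(I+H)r\ge\eta'/4 .
$$
The event in Lemma 1 therefore requires $g_\perp^\top U'_m\ge\eta'/4$. Given $(\mathcal F,\Omega)$, the vector $U_m'$ is uniform on a sphere in dimension $t-N+1\ge t/2$. By (5), the probability is at most $\exp(-c\log t)$.

*Part (b).* Put $\xi=Zr$. With $Z(I-rr^\top)$ fixed, $\Psi(Z)r$ is affine in $\xi$ with linear part
$$
\mathcal H=(r^\top\Sigma^{-1}r)I+E+h(r^\top\Sigma r)(I+E)+(\beta^\top r)^2J^\top J .
$$
When the first bound in (4) holds, $\|\mathcal H\|\le C_1$. In that case set
$$
P=F/C_1,\qquad D=P^{-1}-\mathcal H\succeq0,
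$$
and note that $\|D\|\le C$. Otherwise set $D=0$. Introduce an auxiliary observation $\chi=D^{1/2}\xi+\zeta$, where $\zeta\sim N(0,I_N)$ is independent of everything else. Take
$$
\mathcal F=\sigma\big(W,y,L^\circ,U,Z(I-rr^\top),\chi\big).
$$
The first $m-1$ columns of $Q$ depend only on $W$ and $Z(I-rr^\top)$, so Lemma 1 applies. Given $\mathcal F$, the density of $\xi$ is proportional to $e^{-\tilde V}$, where $\tilde V(\xi)=V(Z)+\frac12\|\chi-D^{1/2}\xi\|^2$.

The Cholesky factor is Lipschitz near the identity. On $\mathcal G\cap\mathcal G'$, (4) therefore gives $\|Q-Q'\|\le C\sqrt{N\log t}/t$. By (5), the event in Lemma 1 implies
$$
a^\top(\xi-\xi')\le C\sqrt{N/t}. \tag{8}
$$

The function $\psi(\xi)=\Psi(Z)r-D^{1/2}(\chi-D^{1/2}\xi)$ is affine with linear part $\mathcal H+D=P^{-1}$. Hence $\xi-\xi'=P\{\psi(\xi)-\psi(\xi')\}$. By (4) and (7), on $\mathcal G'$,
$$
\|\psi(\xi')-\nabla\tilde V(\xi')\|\le CN\sqrt{\log t}/t .
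$$
Put $v=Pa$, so that $\|v\|\le C/\sqrt{\log t}$ on $\mathcal G$. On $\mathcal E\cap\mathcal E'$ we obtain
$$
a^\top(\xi-\xi')\ge\eta'/C_1-v^\top D^{1/2}\zeta-v^\top\nabla\tilde V(\xi')-CN/t .
$$
Let $\eta''=\eta'/(4C_1)$. For small $c_*$, (8) forces either $v^\top D^{1/2}\zeta\ge\eta''$ or $v^\top\nabla\tilde V(\xi')\ge\eta''$. The first alternative has probability at most $t^{-c}$ on $\mathcal G$, because $\zeta$ is independent of $(v,D)$ and of $\mathcal G$.

For the second, condition on $(\mathcal F,\xi)$, which fixes $v$. Let $\tau=c_2\log t$ with $c_2$ small, so that $\|\tau v\|\le\sqrt N$. If $\xi'$ satisfies (4), then $\|W^{-1/2}Z\|\le1/2$ along the segment from $\xi'$ to $\xi'-\tau v$. The function $M\mapsto-\log\det(I-M^\top M)$ has Hessian bounded by an absolute constant on $\{\|M\|\le1/2\}$, as its power series shows. Since $\nu\|W^{-1}\|\le2$, it follows that $\nabla^2\tilde V\preceq CI$ on the segment. The second alternative thus gives
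$$
e^{-\tilde V(\xi')}\le e^{-\tilde V(\xi'-\tau v)}\exp\big(-\tau\eta''+C\tau^2\|v\|^2\big).
$$
Integrating over these $\xi'$ bounds their conditional probability by $\exp\{(-c_2\eta''+Cc_2^2)\log t\}$. This is at most $t^{-c}$ for small $c_2$. Lemma 1 completes the proof. ∎

### Step 5: Choosing test vectors

Lemma 2 needs strict positivity of $r^\top w$ for a whole range of vectors $r$. We obtain it by perturbing $d$ in a way that nearly preserves its orthogonality to $\mathcal K_k$.

Let $\mathcal V=\operatorname{span}\{\Sigma^id:i\ge0\}$ have dimension $l$. For $\delta\in(0,1]$, the vectors $d_i=\delta^i\Sigma^id$, $0\le i<l$, form a basis of $\mathcal V$. Let $|\cdot|$ be the Euclidean norm that makes this basis orthonormal. Then $\|z\|\le C|z|$, uniformly in $\delta$.

The operator $A=\delta\Sigma$ on $\mathcal V$ maps $d_i$ to $d_{i+1}$ for $i<l-1$, and $|Ad_{l-1}|\le C\delta$. In this basis, $A=A_0+O(\delta)$, where $A_0$ is the nilpotent shift. Fix $\rho\in(0,1/3]$ so small that
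$$
|z|\le3\rho\quad\Longrightarrow\quad\|z\|\le\min\{\|d\|/2,\ \eta/(2\sqrt m)\}. \tag{9}
$$

**Lemma 3.** *There are $\delta_0>0$ and $\rho_1\in(0,\rho)$ with the following property. For each $\delta\le\delta_0$ there is a set $\mathcal D\subset\mathcal V$ of at most $C$ points, each satisfying $|\tilde d-d|\le2\rho$, such that whenever $d^\top w>0$ and $d^\top\Sigma w\ge0$, some $\tilde d\in\mathcal D$ satisfies*
$$
(\tilde d+z)^\top w>0\quad\text{and}\quad(\tilde d+z)^\top\Sigma w>0\qquad\text{for all }z\in\mathcal V,\ |z|\le\rho_1 .
$$

*Proof.* Let $\mu_i=d_i^\top w$ and $\mu'=A^\top\mu$, so that $\mu'_i=\delta\,d_i^\top\Sigma w$. Then $\mu_0>0$ and $\mu_0'\ge0$. Also $\mu'\ne0$, because $A$ is invertible.

We claim that, for small $\delta$, the cosine of the angle between $\mu$ and $\mu'$ is at least $-1+c_0$ for some $c_0\in(0,1]$. If not, along a sequence with $\delta\to0$ we have $\mu/|\mu|\to\bar\mu$, $\mu'/|\mu'|\to-\bar\mu$ and $|\mu'|/|\mu|\to s\ge0$. Then $A_0^\top\bar\mu=-s\bar\mu$. Nilpotence gives $s=0$, so $\bar\mu_i=0$ for $i\ge1$. But $\bar\mu_0\ge0$ and $-\bar\mu_0\ge0$, so $\bar\mu=0$, a contradiction.

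Consequently $z_*=\mu/|\mu|+\mu'/|\mu'|$ satisfies $\langle z_*,\mu\rangle\ge c_0|\mu|$ and $\langle z_*,\mu'\rangle\ge c_0|\mu'|$. Let $\mathcal N$ be a $(c_0/2)$-net of the ball $\{|z|\le2\}$, and take $\mathcal D=d+\rho\mathcal N$ and $\rho_1=\rho c_0/4$. With the net point nearest to $z_*$, the two quantities in the lemma are at least $\rho c_0|\mu|/4$ and $\rho c_0|\mu'|/(4\delta)$. ∎

### Step 6: Concluding the argument

Set $\delta=\Lambda\sqrt{N/t}$, where $\Lambda\ge1$ is a large constant fixed before $c_*$. For small $c_*$ we have $\delta\le\delta_0$. Fix $\tilde d\in\mathcal D$. For $|e|\le C_0\sqrt{N/t}$ define
$$
\Theta(e)=\Sigma^{-1}+eI+(1+e)h\Sigma .
$$
On $\mathcal V$,
$$
\Sigma\Theta(e)=I+(e/\delta)A+(1+e)(h/\delta^2)A^2,
$$
which is within $C/\Lambda$ of the identity in the operator norm of $|\cdot|$. For large $\Lambda$, therefore,
$$
\Theta(e)^{-1}\tilde d=\Sigma\Big(\tilde d+\sum_iz_i(e)d_i\Big),\qquad|z_i(e)|\le\frac{\rho_1}{2l}.
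$$
Define
$$
r_{i,\pm}=\Sigma(\tilde d\pm\rho_1d_i),\qquad f_{i,\pm}(e)=\frac1{2l}\pm\frac{z_i(e)}{2\rho_1}\in\Big[\frac1{4l},1\Big].
$$
Then $\Theta(e)^{-1}\tilde d=\sum_{i,\pm}f_{i,\pm}(e)\,r_{i,\pm}$.

Put $F_{i,\pm}=f_{i,\pm}(E)$ when the first bound in (4) holds, and $F_{i,\pm}=I$ otherwise. If $\varphi$ is an eigenvector of $E$ with eigenvalue $e$, then $\varphi^\top\{\Psi(Z)+J^\top\varepsilon\beta^\top\}=\varphi^\top Z\Theta(e)$. Hence, on $\mathcal G$,
$$
Z\tilde d=\sum_{i,\pm}F_{i,\pm}\big\{\Psi(Z)r_{i,\pm}+(\beta^\top r_{i,\pm})J^\top\varepsilon\big\}. \tag{10}
$$
Also let $r_0=(I+h\Sigma)^{-1}\tilde d$. For small $c_*$, $|r_0-\tilde d|\le Ch/\delta\le\rho_1$. By (9), the norms of $r_0$ and of all $r_{i,\pm}$ lie between two positive constants.

We now use $d\perp\mathcal K_k$. Each $r_{i,\pm}$ is a combination of the vectors $\delta^j\Sigma^{j+1}d$ with bounded coefficients, and those with $j<k$ are orthogonal to $\beta$. So $|\beta^\top r_{i,\pm}|\le C\delta^k\|\beta\|$. By (1), (4) and (6),
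$$
\big|(\beta^\top r_{i,\pm})\,a^\top F_{i,\pm}J^\top\varepsilon\big|\le C\Lambda^k\sqrt{\frac{n\|\beta\|^2(N/t)^k}{\log t}}\le C\Lambda^k\sqrt{c_*}. \tag{11}
$$
Since $n\ge\log t$, (1) also gives $|\beta^\top r_{i,\pm}|\le\|r_{i,\pm}\|$ for small $c_*$.

Suppose that $\mathcal G$ holds and $w$ is a bad minimizer. Choose $\tilde d$ by Lemma 3. Then $r_0^\top w>0$ and $r_{i,\pm}^\top w>0$ for all $i$ and both signs. By (9), $\tilde d^\top u\ge\eta/2$. Combining (6), (10) and (11), for small $c_*$,
$$
u_\perp^\top(I+h\Sigma)r_0+\sum_{i,\pm}a^\top F_{i,\pm}\Psi(Z)r_{i,\pm}\ge\eta/4 .
$$
One of these $2l+1$ terms is at least $\eta/(8l+4)$. After normalizing the corresponding vector $r$, Lemma 2 bounds the probability of each such event by $Ct^{-c}$. A union bound over the terms and over $\mathcal D$, together with Steps 1 and 2, proves the theorem. ∎

## Appendix B. Remaining Proofs

### B.1 Corollary 1

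The polyhedron $\{\Gamma z:z_j\operatorname{sign}\beta_j\ge1\}$ is strictly separated from the unit cube. So there are $f$ and $\eta>0$ with $f^\top\Gamma z\ge\|f\|_1+\eta$ for all admissible $z$. The vector $\gamma=\Gamma^\top f$ is then nonzero and satisfies $\gamma_j\beta_j\ge0$ on $S$.

Let $d$ equal $\gamma$ on $S$ and $-f$ on $S^c$. Then $\Sigma d$ vanishes on $S$, so $d\perp\mathcal K_1$. If $\operatorname{sign}\hat\beta=\operatorname{sign}\beta$, then $d^\top u\ge\eta$, $d^\top w>0$ and $d^\top\Sigma w=0$. Apply Theorem 1. ∎

### B.2 Theorem 2

Put $\tau^2=1+\|\beta\|^2$. We first show that, if $n\ge C\log p$, then with probability at least $1-C/p$,
$$
\|v_i-\Sigma_p^{i+1}\beta\|_\infty\le C\tau\sqrt{\frac{\log p}n}\,\Big(1+\frac pN\Big)^{i/2},\qquad0\le i\le k. \tag{12}
$$
Let $\Delta_0=v_0-\Sigma_p\beta$ and $\Delta_j=(\hat\Sigma_j-\Sigma_p)v_{j-1}$. Then
$$
v_i-\Sigma_p^{i+1}\beta=\sum_{j\le i}\Sigma_p^{i-j}\Delta_j .
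$$
Given $v_{j-1}$, each coordinate of the $j$th term is a centered average of independent products of Gaussians. Bernstein's inequality and a union bound show that all coordinates are at most $C\tau\sqrt{\log p/n}$ for $j=0$, and at most $C\|v_{j-1}\|\sqrt{\log p/N}$ for $j\ge1$.

The $j$th block $X_{(j)}$ is independent of $v_{j-1}$. With probability at least $1-C/p$, it satisfies $\|X_{(j)}\|\le C(\sqrt p+\sqrt N)$ and $\|X_{(j)}v_{j-1}\|\le C\sqrt N\|v_{j-1}\|$. Thus $\|v_j\|\le C\sqrt{1+p/N}\,\|v_{j-1}\|$, and similarly $\|v_0\|\le C\tau\sqrt{1+p/n}$. Since $(1+p/n)/N\le(1+p/N)/n$, this proves (12).

The hypothesis of the theorem implies $n\ge C\log p$, and (12) then gives $\|\tilde\beta-\beta\|_\infty\le\beta_{\min}/4$.

In each run, the synthetic Gram matrix $M$ satisfies $\|M-I\|\le1/(8\sqrt p)$ with probability at least $1-2e^{-p}$. The optimality condition is $M(\tilde\beta-\hat\beta)=\lambda\hat u$ with $\hat u\in\partial\|\hat\beta\|_1$. It gives $\|\tilde\beta-\hat\beta\|\le2\lambda\sqrt p$ and
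$$
\hat\beta+\lambda\hat u=\tilde\beta+(M-I)(\tilde\beta-\hat\beta).
$$
The last term has norm at most $\lambda/4$. So $\hat\beta$ is the soft-thresholding, at level $\beta_{\min}/2$, of a vector within $3\beta_{\min}/8$ of $\beta$ in every coordinate. Its signs are correct. ∎

### B.3 Corollary 2

*(a)* The pairs $(w,u)$ with $\|w\|=1$, $u\in\partial\|w\|_1$ and $\operatorname{dist}(w,\mathcal R_k)\ge\eta$ form a compact set. For such a pair, no nontrivial nonnegative combination $\lambda u+\alpha\Sigma w+\kappa w$ lies in $\mathcal K_k$, since that is the optimality condition for (2).

Gordan's theorem of the alternative gives $d\perp\mathcal K_k$ with $d^\top u$, $d^\top w$ and $d^\top\Sigma w$ all positive. These inequalities persist, with a margin, on a neighborhood of the pair. Finitely many neighborhoods cover the set. Condition (1) holds for large $p$, because $t=p^{1-o(1)}$ and $\theta<k/(k+1)$. Apply Theorem 1 to each neighborhood.

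*(b)* Since $\theta>(k-1)/k$, (12) provides a combination $\hat v$ of $v_0,\dots,v_{k-1}$ with $\|\hat v-v\|_\infty\to0$ in probability. Let $M=\alpha X^\top X/N+\kappa I$. Generate $\tilde x\sim N(0,M)$ with response $\tilde x^\top M^{-1}\hat v$. This generator is equivariant.

Take $n_{\rm syn}$ so large that, with probability tending to one, the synthetic Gram matrix is positive definite and the synthetic second moments are entrywise within $1/p$ of $M$ and $\hat v$. They then converge, uniformly over entries, to $\alpha(\Sigma\oplus I)+\kappa I$ and $v$.

By strict convexity, the lasso restricted to the core converges to the minimizer of (2). At that restricted solution, the gradient in the noise coordinates tends to zero uniformly, so it is eventually smaller than $\lambda$. The restricted solution is then the unique full solution. ∎

### B.4 Theorem 3

**Lemma 4.** *Under Assumptions 1 and 2, suppose that the core contains features $0,1,2$ with the following properties:*

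- *$e_1-e_2$ is an eigenvector of $\Sigma$, and $\beta_1=\beta_2$;*
- *for some $\gamma\ge0.6$, the vector $d=\gamma(e_1+e_2)-e_0$ has $\Sigma d$ proportional to $e_0$;*
- *$(\Sigma^i\beta)_0=0$ for $0\le i<k$.*

*Then (1) implies $\mathbb P(\|\hat\beta\|_0\le q,\ \hat\beta_1\ne0,\ \hat\beta_0=0)\le Ct^{-c}$, with constants depending only on $\Sigma$ and $k$.*

*Proof.* Both $d$ and $e_1-e_2$ are orthogonal to $\mathcal K_k$. Suppose that $w_1>0$ and $w_0=0$, so that $u_1=1$.

If $u_2\le0.9$, then $w_2\le0$, and $e_1-e_2$ satisfies the three inequalities of Theorem 1 with $\eta=0.1$.

If $u_2>0.9$, then $w_2\ge0$. In this case $d^\top w>0$, $d^\top\Sigma w=0$ and $d^\top u\ge1.9\gamma-1>0.1$.

When $w_1<0$, use the negatives of the two vectors. Four applications of Theorem 1 prove the lemma. ∎

In the autoregressive design, $0.9G_1-G_0$ is independent of $G_1,\dots,G_k,G_-$. This gives the second property, with $\gamma=0.9/\sqrt2>0.6$. The first is immediate. For the third, $(R^i\vartheta)_0$ is a multiple of $(R^{-(k-1-i)}e_k)_0$, which vanishes for $0\le i<k$ because $R^{-1}$ is tridiagonal.

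Lemma 4 now gives the bound in (a). By a union bound, with the stated probability every run of size at most $q$ that selects $X_1$ also selects $X_0$. Then $\hat\Pi_0\ge\hat\Pi_1$ for any nonnegative weights, and no threshold returns $S$.

For (b), the Cayley–Hamilton theorem gives a polynomial $\pi$ of degree at most $k$ with $\pi(R)R=I$. Hence $\pi(\Sigma)\Sigma\beta=\beta$. The ratio $\beta_{\min}/\|\beta\|$ depends only on $k$, so Theorem 2 applies. ∎

### B.5 Corollary 3

Put $\varrho=(\sqrt K-1)/(\sqrt K+1)$.

*Upper bound.* On a positive interval whose endpoints have ratio $K$, the rescaled Chebyshev polynomial $P$ of degree $k+1$ satisfies $P(0)=1$ and $|P|\le2\varrho^{k+1}$. Take $\pi(z)=\{1-P(z)\}/z$. Theorem 2 applies as soon as $\varrho^{k+1}\le r/16$, and it shows that every $\theta>k/(k+1)$ is sufficient. Thus
$$
\frac1{1-\theta^*}\le\Big\lceil\frac{\log(16/r)}{\log(1/\varrho)}\Big\rceil .
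$$

*Lower bound.* Let $\varphi_0,\dots,\varphi_k,\varphi_-$ be an orthonormal basis of $\mathbb R^{k+2}$. On the span of $\varphi_0,\dots,\varphi_k$, let $\Sigma$ be tridiagonal with diagonal entries $1$ and off-diagonal entries $\varrho/(1+\varrho^2)$. Let $\Sigma\varphi_-=\varphi_-$. The spectrum of $\Sigma\oplus I$ lies between $(1-\varrho)^2/(1+\varrho^2)$ and $(1+\varrho)^2/(1+\varrho^2)$, whose ratio is $K$. Put $\beta=\varphi_k$ and
$$
z=\sum_{i=1}^kz_i\varphi_i,\qquad z_i=(-1)^{i+1}\frac{\varrho^i-\varrho^{2k+2-i}}{1-\varrho^{2k+2}} .
$$
The three-term recurrence shows that $\Sigma(z-\varphi_0)$ is proportional to $\varphi_0$. Tridiagonality gives $\varphi_0^\top\Sigma^i\beta=0$ for $i<k$. As $k\to\infty$, $\|z\|^2\to\varrho^2/(1-\varrho^2)\ge25/24$. Also $(1-\varrho^2)\varrho^k\le|z_k|\le\varrho^k$.

Now choose the feature coordinates. Let $e_0=\varphi_0$, and let $e_1,e_2=(z/\|z\|\pm\varphi_-)/\sqrt2$. Let $e_3$ be the normalized component of $\beta$ orthogonal to $z$, and complete the basis arbitrarily.

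For large $k$, Lemma 4 applies with $\gamma=\|z\|/\sqrt2\ge0.6$. The support of $\beta$ is $\{1,2,3\}$, and $\beta_{\min}=|z_k|/(\sqrt2\|z\|)\ge c_K\varrho^k$.

Take the largest $k$ with $c_K\varrho^k\ge r$. For $\theta<k/(k+1)$ and $q=p^{o(1)}$, condition (1) holds for large $p$. A union bound over $p^{o(1)}$ runs shows that $\theta$ is not sufficient. Hence
$$
\frac1{1-\theta^*}\ge k+1\ge\frac{\log(c_K/r)}{\log(1/\varrho)} .\qquad∎
$$
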